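\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\B}{\mathcal{B}}
\newcommand{\jj}{\mathrm{j}}

\title{Control of MTDC Transmission Systems under Unequal Costs and Delayed Local Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The terminals of a multi-terminal high-voltage direct current (MTDC) system must regulate the voltage and share current economically. Andreasson, Dimarogonas, Sandberg and Johansson proposed a distributed controller which does both, provided that the closed loop is stable. We replace this hypothesis by an explicit tuning rule for the same controller and a linear grid model. The rule takes the voltage gains proportional to the droop gains and bounds the consensus gains. It covers all positive quadratic costs, all connected undirected communication graphs, and constant symmetric link delays with any known bound. It needs no topology or parameters of the electrical grid, except a bound on the time constants of inductive lines. For large voltage gains the rule gives the asymptotically exact delay margin, in the worst case over resistive grids. We also show that its square-root dependence on the condition number of the communication graph cannot in general be improved.
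\end{abstract}

\section{Introduction}

High-voltage direct current (HVDC) links carry power between remote generation and load centres. When several links are joined into a multi-terminal (MTDC) grid, every current imbalance charges or discharges the capacitances of the grid. The terminals must then restore the voltage together, preferably at least cost. They are far apart, so the information they exchange is delayed. The grid is also extended and reconfigured over time, so a tuning that does not depend on its parameters is valuable.

Voltage droop control needs no communication, but it leaves static errors and in general does not share current optimally \cite{ifac,li}. The distributed controller of \cite{ifac} corrects this with the help of one designated terminal. The leaderless controller of Andreasson, Dimarogonas, Sandberg and Johansson \cite{source} is the subject of this paper. Their Theorem~1 states that it minimizes the cost and regulates a weighted average voltage, \emph{if} all closed-loop eigenvalues except one at the origin lie in the open left half plane. Their Theorem~2 addresses this hypothesis when all costs are equal, the communication Laplacian equals the conductance Laplacian, and three inequalities involving the grid parameters hold. The journal version \cite{journal} keeps both structural restrictions. Delays are treated in \cite{source} by simulation only, and their further study is called for there.

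Later work on DC microgrids has turned to other controllers. The analysis in \cite{tucci} requires equal ratings or a matching condition between the two graphs. The controllers in \cite{trip,nahata,abdol} are designed around energy functions and admit arbitrary connected communication graphs, but their stability proofs assume instantaneous communication. For a different controller and a nonlinear grid, \cite{chen} shows that the allocation of weak communication links can cause instability. As for delays, the exact margin of plain consensus with a uniform delay is classical \cite{olfati}, and sufficient conditions are known for distributed frequency control of AC grids \cite{schiffer}. We are not aware of a sharp grid-independent delay margin for combined current sharing and voltage regulation.

In this paper we leave the controller of \cite{source} unchanged and take its voltage gains proportional to its droop gains. Theorem~\ref{th:main} derives the conclusions of \cite[Theorem~1]{source} from explicit bounds on the consensus gains. It allows unequal costs, unrelated electrical and communication graphs, constant symmetric delays that differ between links, and inductive lines with bounded time constants. Theorem~\ref{th:delay} shows that the delay bound is asymptotically exact for large voltage gains, in the worst case over resistive grids. Theorem~\ref{th:gain} shows that the gain bound has the best exponent in the condition number of the communication graph. With unequal costs the controller is not passive, and our proof supplements the energy balance with a maximum principle for the grid.

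Section~\ref{sec:not} fixes notation, and Section~\ref{sec:model} gives the model and the objectives. The theorems are stated and proved in Section~\ref{sec:control}. Section~\ref{sec:ex} works through a four-terminal example, and Section~\ref{sec:disc} concludes.

\section{Notation}
\label{sec:not}
Graphs are undirected and connected, with $n\ge2$ vertices and positive edge weights. We write $1_n$ for the vector of ones, $\jj$ for the imaginary unit, $x^*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean norm. The part of $x$ orthogonal to $1_n$ is $x_\perp$. For real $x$, the negative part $[x]_-=\max(-x,0)$ is taken entrywise. The pseudoinverse of a Laplacian $\mathcal L$ is $\mathcal L^+$. Finally,
\begin{equation}
c_0=\min_{\theta>0,\ \cos\theta<0}\frac{\theta^2}{-\cos\theta}\approx7.79 ,
\label{eq:c0}
\end{equation}
and the minimum is attained at $\theta_0\approx2.46$. Thus $c_0<8$, and $\cos\theta\ge-\theta^2/c_0$ for all real $\theta$.

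\section{Model and problem setup}
\label{sec:model}
A \emph{grid} consists of $n$ buses with capacitances $C_i>0$, joined by lines with resistances $R_{ij}>0$ and inductances $L_{ij}\ge0$. The voltages and line currents obey
\begin{equation}
C_i\dot V_i=-\sum_{j\in\mathcal N_i}I_{ij}+I_i^{\rm inj}+u_i,\qquad
L_{ij}\dot I_{ij}=-R_{ij}I_{ij}+V_i-V_j .
\label{eq:grid}
\end{equation}
Here $\mathcal N_i$ is the set of electrical neighbours of bus $i$, the current $I^{\rm inj}_i$ is constant and unknown, and $u_i$ is the control input. Let $\tau_L=\max L_{ij}/R_{ij}$. The grid is \emph{resistive} if $\tau_L=0$, which is the model of \cite{source}. We put $M=\diag(C_i)$, denote by $\LR(s)$ the Laplacian with weights $1/(R_{ij}+sL_{ij})$, and write $\LR=\LR(0)$.

The two objectives are those of \cite{source}.

\begin{objective}
\label{obj:1}
For some weights $K_i^V>0$, the voltages converge to a vector $V^{\rm opt}$ with $\sum_iK_i^V(V_i^{\rm opt}-V_i^{\rm nom})=0$, where $V_i^{\rm nom}$ are the nominal voltages.
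\end{objective}

\begin{objective}
\label{obj:2}
Given cost coefficients $f_i>0$, the input converges to the vector $u^{\rm opt}$ which minimizes $\sum_i\frac12f_iu_i^2$ over all $(u,V)$ with $\LR V=I^{\rm inj}+u$.
\end{objective}

\begin{remark}
\label{rem:opt}
Let $F=\diag(f_i)$. The constraint on $u$ amounts to $1_n^T(I^{\rm inj}+u)=0$, so $u^{\rm opt}$ is the unique feasible input for which $Fu$ is a multiple of $1_n$. The equation $\LR V^{\rm opt}=I^{\rm inj}+u^{\rm opt}$ and Objective~\ref{obj:1} then determine $V^{\rm opt}$.
\end{remark}

\section{Distributed MTDC control}
\label{sec:control}
The communication graph has weights $c_{ij}=c_{ji}$ and Laplacian $\LC$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Each link has a constant delay $\tau_{ij}=\tau_{ji}\in[0,\tau]$. With $w=\hat V+\bar V-V$ and $\gamma,\delta>0$, the controller is
\begin{equation}
\begin{aligned}
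u_i(t)&=K_i^Pw_i(t),\\
\dot{\hat V}_i(t)&=-\gamma\sum_jc_{ij}\big(w_i(t-\tau_{ij})-w_j(t-\tau_{ij})\big),\\
\dot{\bar V}_i(t)&=-K_i^V\big(V_i(t)-V_i^{\rm nom}\big)-\delta\sum_jc_{ij}\big(\bar V_i(t-\tau_{ij})-\bar V_j(t-\tau_{ij})\big).
\end{aligned}
\label{eq:ctrl}
\end{equation}
For $\tau=0$ this is controller (4) of \cite{source}. Both entries of each consensus difference are delayed, as in \cite[Section~V]{source} and \cite{olfati}. Objective~\ref{obj:1} leaves the weights free, and throughout the paper we choose the diagonal gain matrices as
\begin{equation}
K^P=F^{-1},\qquad K^V=\kappa K^P,\qquad\kappa>0 .
\label{eq:gains}
\end{equation}

Let $W=W(s)$ be the Laplacian with weights $c_{ij}e^{-s\tau_{ij}}$. In the variables $(\bar V,\hat V,V)$, define
\[
A(s)=\begin{bmatrix}-\delta W&0&-K^V\\-\gamma W&-\gamma W&\gamma W\\M^{-1}K^P&M^{-1}K^P&-M^{-1}(\LR(s)+K^P)\end{bmatrix},\qquad\Delta(s)=\det(sI-A(s)).
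\]
The characteristic function of the closed loop is $\Delta(s)$ times one factor $s+R_{ij}/L_{ij}$ for each inductive line. We call the closed loop \emph{stable} if $\Delta$ has a simple zero at the origin and no other zero with $\re s\ge0$. For $\tau=\tau_L=0$ this is the hypothesis of \cite[Theorem~1]{source}.

The tuning rule is expressed through
\[
\Omega=(\gamma+\delta)\lambda_n,\qquad r=\frac{\lambda_n}{\lambda_2},\qquad\chi=\frac{\max_if_i}{\min_if_i}.
\]

\begin{theorem}
\label{th:main}
Let the gains be given by \eqref{eq:gains}, and assume that
\begin{equation}
\frac{(\gamma+\delta)\lambda_{\max}(K^V\LC)}{c_0}\,\tau^2+8\sqrt\chi\,\Omega\,\tau\le1 .
\label{eq:D}
\end{equation}
If the costs are not all equal, assume also that
\begin{equation}
\min_iK_i^V\ge10\chi\,\Omega\max\{n,5\sqrt{nr}\}\qquad\text{and}\qquad\Omega\tau_L\le1 .
\label{eq:G}
\end{equation}
Then the closed loop \eqref{eq:grid}, \eqref{eq:ctrl} is stable for all link delays in $[0,\tau]$, whatever the topology, resistances and capacitances of the grid. From every continuous initial history, $(V,u)$ converges exponentially to $(V^{\rm opt},u^{\rm opt})$, so Objectives~\ref{obj:1} and~\ref{obj:2} hold. Moreover,
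\begin{equation}
|V_i^{\rm opt}-V_j^{\rm opt}|\le2\tr(\LR^+)\max_k|I_k^{\rm inj}+u_k^{\rm opt}|\qquad\text{for all }i,j .
\label{eq:spread}
\end{equation}
\end{theorem}

\begin{remark}
Each condition is an upper bound on $\gamma+\delta$. The conditions can therefore be met for any costs, any communication graph, any $\kappa$ and any bounds $\tau,\tau_L$. This makes precise the advice in \cite[Remark~3]{source} to keep the consensus dynamics slow. The bound \eqref{eq:spread} is the one stated in \cite{source}.
\end{remark}

We first eliminate the controller states. Let $s\ne0$ with $\re s\ge0$ be such that $sI+\gamma W$ and $sI+\delta W$ are invertible, and put
\[
T=s(sI+\gamma W)^{-1},\qquad H=T(sI+\delta W)^{-1},\qquad Y(s)=K^P(T+\kappa HK^P).
\]
A null vector of $sI-A(s)$ satisfies $\bar V=-\kappa(sI+\delta W)^{-1}K^PV$ and $w=T(\bar V-V)$. Hence $\Delta(s)=0$ if and only if there is $V\ne0$ with
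\begin{equation}
\big(sM+\LR(s)+Y(s)\big)V=0 .
\label{eq:red}
\end{equation}
As in \cite{source} we pass to a quadratic form, here with complex vectors. With $y=K^PV$ and $z=Hy$, equation \eqref{eq:red} gives
\begin{equation}
sV^*MV+V^*\LR(s)V+y^*TV+\kappa y^*z=0 .
\label{eq:energy}
\end{equation}

\begin{remark}
Without delays, the Hermitian part of $Y(\jj\omega)$ tends to $(K^P1_n1_n^T+1_n1_n^TK^P)/(2n)$ as $\omega\to0$. This matrix is indefinite when the costs differ. The controller is then not passive for any $\kappa,\gamma,\delta$.
\end{remark}

The following lemma takes the place of passivity. It says that if the injected currents oscillate nearly in phase and the losses are small, then the voltages oscillate nearly in phase too. Testing with a negative part is the classical truncation proof of the maximum principle \cite{stampacchia}.

\begin{lemma}
\label{lem:max}
Let $\omega,\alpha>0$ and $V,\eta\in\mathbb C^n$ satisfy $(\jj\omega M+\LR(\jj\omega))V=K^P(\jj\alpha1_n-\eta)$. Put $y=K^PV$ and $\ell=\re V^*\LR(\jj\omega)V$. Then, for every real $\psi$,
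\[
\alpha\cos\psi\sum_i\big[\re(e^{\jj\psi}y_i)\big]_-\le\|y\|\|\eta\|+\big(\tfrac12+\omega\tau_L\big)\ell .
\]
\end{lemma}

\begin{proof}
Write $e^{\jj\psi}V=v+\jj v'$ with real $v,v'$, and let $\partial_k$ denote the difference across line $k$. That line has admittance $g_k(1-\jj\omega t_k)$ with $g_k>0$ and $0\le t_k\le\tau_L$. Thus $\ell=\sum_kg_k((\partial_kv)^2+(\partial_kv')^2)$. Multiply the equation by $e^{\jj\psi}[v]_-^T$ and take imaginary parts:
\[
\alpha\cos\psi\,[v]_-^TK^P1_n=\omega[v]_-^TMv+\sum_kg_k\,\partial_k[v]_-\,(\partial_kv'-\omega t_k\partial_kv)+[v]_-^TK^P\im(e^{\jj\psi}\eta).
\]
The first term on the right is nonpositive, since $M$ is diagonal. The second is at most $(\frac12+\omega\tau_L)\ell$, since $|\partial_k[v]_-|\le|\partial_kv|$. The third is at most $\|y\|\|\eta\|$, since $K^P[v]_-=[\re(e^{\jj\psi}y)]_-$.
\end{proof}

\begin{lemma}
\label{lem:axis}
Under the assumptions of Theorem~\ref{th:main}, $\Delta(\jj\omega)\ne0$ for all real $\omega\ne0$.
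\end{lemma}

\begin{proof}
The assumptions are invariant under changes of the units of time and current, and under moving a common factor from $\gamma,\delta$ to $\LC$. We may thus assume $\gamma+\delta=\lambda_n=\max_if_i=1$. Then $\Omega=1$, $\kappa=\min_iK_i^V$, $\tau\le1/8$ and $d:=\gamma\delta\le1/4$.

By conjugation it suffices to consider $s=\jj\omega$ with $\omega>0$. Write $\LC=\B\B^T$, where $\B$ is the weighted incidence matrix, so that $\|\B\|=1$. Then $W=W_c-\jj W_s$ with
\[
W_c=\B\diag(\cos\omega\tau_{ij})\B^T,\qquad W_s=\B\diag(\sin\omega\tau_{ij})\B^T .
\]
For every $x$, the norms of $Wx$, $W^*x$ and $W_cx$ are at most $\|\B^Tx\|$, and $\|W_sx\|\le\omega\tau\|\B^Tx\|$. In particular $\im x^*(sI+\gamma W)x\ge\frac78\omega\|x\|^2$, and likewise for $\delta$. So $T$ and $H$ exist, and $\|T\|\le8/7$.

Suppose that $V\ne0$ solves \eqref{eq:red}. Let $\ell\ge0$ be as in Lemma~\ref{lem:max}, let $q=\|\B^Tz\|$, and write $\|x\|_f^2=x^*Fx$. Since $V=Fy$,
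\[
\|V\|\le\|y\|_f\le\|y\|\le\sqrt\chi\,\|y\|_f .
\]
By the definition of $z$,
\begin{equation}
y=sz+Wz+\frac dsW^2z,\qquad Ty=sz+\delta Wz .
\label{eq:yz}
\end{equation}
The first identity gives
\begin{align}
\re y^*z&=z^*W_cz-\frac{2d}\omega\re\big((W_cz)^*W_sz\big)\ge z^*W_cz-\frac\tau2q^2,\label{eq:re}\\
\omega\im y^*z&=-\omega^2\|z\|^2+\omega z^*W_sz+d\big(\|W_cz\|^2-\|W_sz\|^2\big).\label{eq:im}
\end{align}

\emph{Step 1: the case $\omega\tau\ge1$.} Put $\epsilon=\frac87\sqrt\chi\,\tau\in(0,\frac17]$. By \eqref{eq:c0} and \eqref{eq:re}, $\re y^*z\ge-(1+4\tau)\omega^2\tau^2q^2/c_0$. As $\kappa q^2\le\lambda_{\max}(K^V\LC)\|z\|_f^2$, condition \eqref{eq:D} yields
\[
\kappa\re y^*z\ge-(1+4\epsilon)(1-7\epsilon)\|sz\|_f^2 .
\]
Since $\|W/s\|\le\tau\le1/8$, Neumann series show that $\|T-I\|$ and $\|sH-I\|$ are at most $\tau/(1-\tau)\le\frac87\tau$. Therefore $\re y^*TV\ge(1-\epsilon)\|y\|_f^2$ and $\|sz\|_f\le(1+\epsilon)\|y\|_f$. The real part of \eqref{eq:energy} now implies
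\[
1-\epsilon\le(1-7\epsilon)(1+4\epsilon)(1+\epsilon)^2\le(1-\epsilon)(1-16\epsilon^2)(1-\epsilon^2)^2,
\]
where we used $1-7\epsilon\le(1-4\epsilon)(1-\epsilon)^3$. This is a contradiction.

\emph{Step 2: equal costs.} From now on $\omega\tau<1$. Hence $0.54\LC\le W_c\le\LC$ and $0\le W_s\le\omega\tau I$. By \eqref{eq:energy} and \eqref{eq:re},
\begin{equation}
\ell+0.47\kappa q^2+\re y^*TV\le0 .
\label{eq:R}
\end{equation}
Let $E=sI+\gamma W$. If the costs are equal, then $V=y$, and $x=E^{-1}y$ gives $\re y^*Ty=\omega x^*(\omega I-\gamma W_s)x>0$. This contradicts \eqref{eq:R}. We may therefore assume \eqref{eq:G}, which now reads
\[
\kappa\ge10\chi n,\qquad\kappa\ge50\chi\sqrt{nr}>70,\qquad\tau_L\le1 .
\]

\emph{Step 3: the frequency is low.} For any vector $a$, let $x=E^{-1}a$ and $x'=(E^*)^{-1}a$. Both $x^*Ex$ and $x'^*Ex'$ equal $a^*(E^*)^{-1}a$. Comparing imaginary parts gives $\|x'\|\le1.1\|x\|$, and comparing real parts gives $\|\B^Tx'\|\le1.4\|\B^Tx\|$. Since $Ta=sx$, $T^*a=\bar sx'$ and $a-T^*a=\gamma W^*x'$, we obtain
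\begin{equation}
\|T^*a\|\le1.1\|Ta\|,\qquad\|a-T^*a\|\le1.4\frac\gamma\omega\|\B^TTa\| .
\label{eq:adj}
\end{equation}
Put $b=\omega\|z\|>0$, $p=\|T^*y\|$ and $p'=\|y-T^*y\|$. By \eqref{eq:yz} and \eqref{eq:adj},
\begin{equation}
p\le1.1(b+\|Wz\|),\qquad p'\le1.4(1+d/\omega)q .
\label{eq:pp}
\end{equation}
Splitting either factor of $y^*TV=(T^*y)^*Fy$ gives the two bounds
\[
\re y^*TV\ge\|y\|_f^2-p'\|y\|_f\ge-p'^2/4,\qquad\re y^*TV\ge-pp' .
\]
The first bound, with \eqref{eq:R} and \eqref{eq:pp}, shows that $q>0$ and $0.47\kappa\le0.49(1+d/\omega)^2$. Hence $\omega\le d/4$, and so $p'\le1.75\,dq/\omega$. Using the second bound in \eqref{eq:R}, we arrive at
\begin{equation}
\omega\le\frac d4\le\frac1{16},\qquad\omega q\le\frac{4dp}\kappa .
\label{eq:low}
\end{equation}

\emph{Step 4: the injected currents are nearly in phase.} Put $\rho=\sqrt d\,\|Wz\|$. From \eqref{eq:yz}, \eqref{eq:pp} and \eqref{eq:low},
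\begin{equation}
\omega\|y\|\le\sqrt d\,\Big(\frac b8+\frac{5\rho}4\Big),\qquad\sqrt d\,p\le1.1\Big(\frac b2+\rho\Big).
\label{eq:two}
\end{equation}
By \eqref{eq:R}, $\ell\le|y^*TV|\le p\|y\|$. Also $\im V^*\LR(s)V\ge-\omega\tau_L\ell\ge-\ell$. The imaginary part of \eqref{eq:energy} thus gives $\kappa\im y^*z\le2p\|y\|$.

To bound $\im y^*z$ from below, note that $0\le W_s\le\frac\omega8I$ implies $\omega z^*W_sz\ge8\|W_sz\|^2\ge32d\|W_sz\|^2$. By the Cauchy--Schwarz inequality, $\|W_cz\|^2+31\|W_sz\|^2\ge\frac{31}{32}\|Wz\|^2$. Hence \eqref{eq:im} and \eqref{eq:two} yield
\[
\frac{31}{32}\rho^2-b^2\le\omega\im y^*z\le\frac{2.2}{70}\Big(\frac b2+\rho\Big)\Big(\frac b8+\frac{5\rho}4\Big).
\]
If $\rho>1.1b$, the left side exceeds $0.14\rho^2$ and the right side is below $0.07\rho^2$. So $\rho\le1.1b$, and \eqref{eq:two} gives $\omega\|y\|\le1.5\sqrt d\,b$ and $\sqrt d\,p\le1.76b$. With $\ell\le p\|y\|$, \eqref{eq:low} and $\|z_\perp\|\le\sqrt r\,q$, it follows that
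\begin{equation}
\omega\|y\|\le\frac34b,\qquad\omega\ell\le\frac83b^2,\qquad\omega\|z_\perp\|\le\frac{4\sqrt r}\kappa b\le0.06b .
\label{eq:three}
\end{equation}
Multiply $V$ by a complex number of modulus one so that $S:=1_n^Ty\ge0$. By \eqref{eq:yz}, $S=s1_n^Tz$. Therefore $b^2=S^2/n+\omega^2\|z_\perp\|^2$, and
\begin{equation}
0<b\le1.01S/\sqrt n\le1.01\|y\| .
\label{eq:b}
\end{equation}

\emph{Step 5: the voltages are nearly in phase.} Equation \eqref{eq:red} has the form required in Lemma~\ref{lem:max}, with
\[
\alpha=\frac{\kappa S}{n\omega},\qquad\eta=TV+\kappa z_\perp .
\]
By \eqref{eq:low} and \eqref{eq:three}, $\omega\|\eta\|\le5\sqrt r\,b$ and $(\frac12+\omega\tau_L)\omega\ell\le\frac32b^2$. The lemma and \eqref{eq:b} give
\begin{equation}
\cos\psi\sum_i\big[\re(e^{\jj\psi}y_i)\big]_-\le\frac n{\kappa S}\Big(5\sqrt r\,b\|y\|+\frac32b^2\Big)\le\frac{7\sqrt{nr}}\kappa\|y\|\le\frac{0.14}\chi\|y\| .
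\label{eq:neg}
\end{equation}
The entries of each vector $a^\pm=\re(e^{\pm\jj\pi/4}y)$ sum to $S/\sqrt2$. By \eqref{eq:neg},
\[
\|a^\pm\|\le\sum_i|a_i^\pm|\le S/\sqrt2+0.28\sqrt2\,\|y\| .
\]
As $\|y\|^2=\|a^+\|^2+\|a^-\|^2$, we get $\|y\|\le S+0.56\|y\|$, that is, $S\ge0.44\|y\|$. Now use \eqref{eq:neg} with $\psi=0$, together with $1/\chi\le f_i\le1$:
\[
\re1_n^TV=\sum_if_i\re y_i\ge\frac S\chi-\sum_i[\re y_i]_-\ge\frac{0.3}\chi\|y\| .
\]

\emph{Step 6: such an oscillation is damped.} Since $T^*1_n=1_n$, we have $y^*TV=\frac Sn1_n^TV+(T^*y_\perp)^*V$. Moreover $Ty_\perp=sz_\perp+\delta Wz$, so \eqref{eq:adj}, \eqref{eq:three} and \eqref{eq:b} give
\[
\|T^*y_\perp\|\le1.1(\omega\|z_\perp\|+q)\le\frac{0.1S}{\chi n}+1.1q .
\]
Inserting these estimates in \eqref{eq:R}, and then minimizing over $q$, yields
\[
0\ge0.47\kappa q^2-1.1q\|y\|+\frac{0.2S\|y\|}{\chi n}\ge\Big(\frac{0.088}{\chi n}-\frac{0.65}\kappa\Big)\|y\|^2 .
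\]
The right side is positive because $\kappa\ge10\chi n$. This contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider first a null vector of $A(0)$. The second block row gives $w=a1_n$ for a scalar $a$. The third gives $\LR V=aK^P1_n$, so $a=0$ and $V$ is a multiple of $1_n$. Summing the entries of the first block row gives $V=0$, and then $\LC\bar V=0$. The kernel is thus spanned by $v_R=(1_n,-1_n,0)$. The vector $v_L=(0,1_n,0)$ satisfies $v_L^T(sI-A(s))=sv_L^T$. The adjugate of $-A(0)$ is a nonzero multiple of $v_Rv_L^T$, so by Jacobi's formula $\Delta'(0)$ is a nonzero multiple of $v_L^Tv_R=-n$. The zero at the origin is therefore simple.

Next we deform the parameters. First scale all delays down to zero. Then raise every $f_i$ linearly to $\max_kf_k$, keeping $\kappa$ fixed in \eqref{eq:gains}. The assumptions of the theorem hold along the whole path, since the second stage preserves $\min_iK_i^V$ and does not increase $\chi$. By Lemma~\ref{lem:axis}, $\Delta(s)/s$ never vanishes on the imaginary axis. Its zeros in $\re s\ge0$ are uniformly bounded, because $\|A(s)\|$ is. By the argument principle, their number is constant along the path.

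At the end of the path, $W=\LC$ and $K^P$ is a multiple of $I$. The matrices $T$ and $H$ are then unitarily diagonalizable, with eigenvalues
\begin{equation}
T_\lambda(s)=\frac1{1+\gamma\lambda/s},\qquad H_\lambda(s)=\frac1{s+(\gamma+\delta)\lambda+\gamma\delta\lambda^2/s},
\label{eq:modes}
\end{equation}
where $\lambda$ runs over the spectrum of $\LC$. These have positive real part for $\re s>0$, so \eqref{eq:energy} has no solution there with $V\ne0$. This proves stability.

The closed loop has an equilibrium with $V=V^{\rm opt}$ and $w=Fu^{\rm opt}$. Indeed, $\LC w=0$ by Remark~\ref{rem:opt}, and $\delta\LC\bar V=-K^V(V^{\rm opt}-V^{\rm nom})$ is solvable because its right side sums to zero. Deviations from this equilibrium obey a linear autonomous retarded equation. If the only characteristic root of such an equation in $\re s\ge0$ is a simple root at the origin, then every solution converges exponentially to a constant solution \cite[Ch.~7]{hale}. Here the constant solutions are the multiples of $v_R$, which affect neither $V$ nor $u$.

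For completeness we prove \eqref{eq:spread}. Let $\phi=\LR^+(e_i-e_j)$, where $e_i$ is the $i$th unit vector. Then $V_i^{\rm opt}-V_j^{\rm opt}=\phi^T(I^{\rm inj}+u^{\rm opt})$. By symmetry of $\LR^+$, the number $\phi_k-\phi_l$ is the voltage between $i$ and $j$ when a unit current flows from $k$ to $l$. All potentials then lie between those of $k$ and $l$, so $|\phi_k-\phi_l|\le(e_k-e_l)^T\LR^+(e_k-e_l)$. Since $1_n^T\phi=0$, we get $\sum_k|\phi_k|\le\frac1n\sum_{k,l}|\phi_k-\phi_l|\le2\tr\LR^+$.
\end{proof}

Theorem~\ref{th:main} gives sufficient conditions, and we now ask how far they can be relaxed. For given gains, let the \emph{delay margin} $\tau_{\max}$ be the supremum of those $\tau$ for which the closed loop is stable on every resistive grid and for all link delays in $[0,\tau]$.

\begin{theorem}
\label{th:delay}
Fix the costs, the communication graph and $\gamma,\delta>0$, and let the gains be given by \eqref{eq:gains}. Then
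\[
\lim_{\kappa\to\infty}\ \tau_{\max}^2\,(\gamma+\delta)\,\lambda_{\max}(K^V\LC)=c_0 .
\]
\end{theorem}

\begin{proof}
Put $\sigma=\gamma+\delta$ and $\mu=\lambda_{\max}(K^P\LC)$. For fixed $c>0$ let $\tau=\sqrt{c/(\sigma\mu\kappa)}$. If $c<c_0$, then \eqref{eq:D} and \eqref{eq:G} hold for large $\kappa$, so $\tau_{\max}\ge\tau$.

Let $c>c_0$, and give every link the delay $\tau$. We construct an unstable grid for all large $\kappa$. Put $\beta=\theta_0^2\sigma\mu/c$ and $\omega=\theta_0/\tau=\sqrt{\beta\kappa}$. By \eqref{eq:c0}, $\beta<-\sigma\mu\cos\theta_0$. The symmetric matrix $\beta F+\sigma\cos\theta_0\,\LC$ therefore has an eigenvalue $-\nu<0$, with a real eigenvector $v$. The diagonal matrix $D=-\tan\theta_0\,(\nu I+\beta F)$ is positive definite and satisfies $Dv=\sigma\sin\theta_0\,\LC v$. Choose the capacitances
\[
M=\beta^{-1}(K^P)^2(I+D/\omega),
\]
and omit the lines for the moment. Then \eqref{eq:red} is equivalent to $N(s)y=0$, where
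\[
N(s)=s(I+D/\omega)+\beta TF+\omega^2H .
\]
Let $s=\jj\omega+\xi$ with $\xi$ in a compact set. As $\kappa\to\infty$, we have $T\to I$, $e^{-s\tau}\to e^{-\jj\theta_0}$, $s+\omega^2/s\to2\xi$ and $H=s^{-1}I-\sigma s^{-2}e^{-s\tau}\LC+O(\omega^{-3})$. Hence, uniformly in $\xi$,
\[
N(\jj\omega+\xi)\to2\xi I+\jj D+\beta F+\sigma e^{-\jj\theta_0}\LC .
\]
The limit maps $v$ to $(2\xi-\nu)v$. Its determinant is thus a nonzero polynomial that vanishes at $\xi=\nu/2>0$. By Rouch\'e's theorem, $\det N$ has a zero with $\re s>0$ for all large $\kappa$. Such a zero persists when the buses are connected by lines of sufficiently small conductance. Hence $\tau_{\max}\le\tau$.
\end{proof}

For equal costs, Theorem~\ref{th:main} puts no lower bound on the voltage gains. The next theorem shows that an arbitrarily small difference in the costs can force such a bound, and that the factor $\sqrt r$ in \eqref{eq:G} cannot be replaced by $o(\sqrt r)$.

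\begin{theorem}
\label{th:gain}
For every $\chi>1$ and $\gamma,\delta>0$ there exist $n$, costs with ratio $\chi$, and $c>0$ with the following property. For every sufficiently large $r$ there is a communication graph with $\lambda_n=1$ and $\lambda_2=1/r$ such that all gains \eqref{eq:gains} with $1\le\min_iK_i^V\le c\sqrt r$ make the delay-free closed loop unstable on some resistive grid.
\end{theorem}

\begin{proof}
Choose an integer $l>1/(\chi-1)$, and put $m=2l+1$ and $n=2m$. Let $P=\diag(I_{l+1},\chi I_l)$ and $K^P=\diag(P,P)$, so that $\min_iK_i^V=\kappa$. Put $v_0=(1_{l+1},-1_l)$, $v=(v_0,-v_0)$ and $y_0=Pv_0$. Then $1_m^Tv_0=1$, whereas $1_m^Ty_0=l+1-l\chi<0$.

Within each half of the buses, let all pairs communicate with weight $(1-1/r)/m$. Link bus $i$ to bus $i+m$ with weight $1/(2r)$. The eigenvalues of $\LC$ are $0$, $1/r$, $1-1/r$ and $1$. On the subspace $\mathcal A=\{(x,-x):x\in\mathbb C^m\}$ it acts as $\Pi/r+J$, where $\Pi=1_m1_m^T/m$ and $J=I-\Pi$. With the notation \eqref{eq:modes}, the function $h(s)=v^TY(s)v/n$ satisfies
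\[
mh=a_1T_{1/r}+a_2T_1+\kappa\big(a_3H_{1/r}+a_4H_1\big),
\]
where $a_1=y_0^T\Pi v_0<0$, $a_2=y_0^TJv_0$, $a_3=y_0^T\Pi y_0>0$ and $a_4=y_0^TJy_0\ge0$.

Take $s=\jj\omega$ with $\omega=r^{-1/4}$, and let $r\to\infty$. Then $T_{1/r}\to1$, $T_1\to0$, $\jj\omega H_{1/r}\to1$ and $H_1\to0$. So $\im h(\jj\omega)<0$ for large $r$ and all $\kappa\ge1$. Furthermore $\re H_\lambda=(\gamma+\delta)\lambda|H_\lambda|^2$, with $|H_{1/r}|\le1/\omega$ and $|H_1|\le\omega/(\gamma\delta)$. For $\kappa\le c\sqrt r$ this gives
\[
m\re h(\jj\omega)\le a_1+o(1)+c(\gamma+\delta)\big(a_3+a_4/(\gamma\delta)^2\big),
\]
which is negative for a small fixed $c$ and large $r$. For $s_0$ near $\jj\omega$ with $\re s_0>0$, the numbers
\begin{equation}
C=-\frac{\im h(s_0)}{\im s_0},\qquad g=-\re h(s_0)-C\re s_0
\label{eq:Cg}
\end{equation}
are therefore positive, and $Cs_0+g+h(s_0)=0$.

Give every bus the capacitance $C$. Join $i$ and $i+m$ by a line of conductance $g/2$, and join all pairs with $v_i=v_j$ by lines of conductance $G$. The system is symmetric under exchange of the two halves, so $sM+\LR+Y(s)$ leaves $\mathcal A$ invariant. On $\mathcal A$, the Laplacian of the lines of conductance $G$ has kernel spanned by $v$. As $G\to\infty$, the determinant of the restriction to $\mathcal A$, divided by $G^{m-1}$, therefore converges to a nonzero multiple of $Cs+g+h(s)$, locally uniformly in $\re s>0$. This limit vanishes at $s_0$ but not identically. By Rouch\'e's theorem, $\Delta$ has a zero with $\re s>0$ for large $G$.
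\end{proof}

\section{Examples}
\label{sec:ex}
The numbers below are evaluated from the formulas above, without simulation. Four terminals communicate over the ring $1$--$2$--$4$--$3$--$1$ with unit weights, so $\lambda_4=4$ and $r=2$. Time is measured in seconds. We take $\gamma=\delta=0.02$ and $\kappa=100$, so $\Omega=0.16$.

First let $f=(1,1,2,2)$, a case outside \cite[Theorem~2]{source}. Then $\min_iK_i^V=50$, while \eqref{eq:G} asks for about $45.3$. Since $\lambda_{\max}(K^V\LC)=25(9+\sqrt{17})$, condition \eqref{eq:D} holds if $1.69\tau^2+1.82\tau\le1$. Both objectives are thus met for all link delays up to $0.4$~s, on every four-terminal grid with $\tau_L\le6.25$~s.

Next let $f=(1,1,1,1)$. Condition \eqref{eq:D} gives $\tau_{\max}\ge0.45$~s. For an upper bound, give all links the delay $0.8$~s, and put $\omega=\pi/0.8$ and $a=0.08$. The vector $(1,-1,-1,1)$ is an eigenvector of $Y(s)$, and its eigenvalue $h(s)$ satisfies
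\[
h(\jj\omega)=\frac{\jj\omega}{\jj\omega-a}+\frac{100\,\jj\omega}{(\jj\omega-a)^2},\qquad
\re h(\jj\omega)=\frac{\omega^2}{\omega^2+a^2}\Big(1-\frac{16}{\omega^2+a^2}\Big)<0 .
\]
The imaginary part is negative as well. With $C$ and $g$ from \eqref{eq:Cg}, the ring with capacitances $C$ and conductances $g/4$ is unstable. Hence $0.45\le\tau_{\max}\le0.8$, and at this finite gain the rule is within a factor of two of the true margin.

\section{Discussion and Conclusions}
\label{sec:disc}
For voltage gains proportional to the droop gains, the stability hypothesis of \cite{source} follows from explicit bounds on the consensus gains. These bounds allow unequal costs and constant symmetric link delays, and they involve the grid only through its size and its line time constants. The resulting worst-case delay margin is asymptotically exact for large voltage gains, and the exponent of $r$ in the gain bound is optimal.

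Several questions remain. We do not claim that the numerical constants in \eqref{eq:G}, or its dependence on $n$ and $\chi$, are optimal. The convergence rate depends on the grid, and a particular grid may tolerate longer delays than the worst case. Voltage weights that are not proportional to $K^P$, which \cite[Theorem~2]{source} admits in its special case, are not covered. Time-varying delays, directed communication and converter dynamics would also require further arguments.

\begin{thebibliography}{99}
\bibitem{source} M. Andreasson, D. V. Dimarogonas, H. Sandberg, and K. H. Johansson. Control of MTDC transmission systems under local information. arXiv:1406.5839, 2014.
\bibitem{journal} M. Andreasson, D. V. Dimarogonas, H. Sandberg, and K. H. Johansson. Distributed controllers for multiterminal HVDC transmission systems. \emph{IEEE Trans. Control Netw. Syst.}, 4(3), 2017. arXiv:1411.1864.
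\bibitem{ifac} M. Andreasson, M. Nazari, D. V. Dimarogonas, H. Sandberg, K. H. Johansson, and M. Ghandhari. Distributed voltage and current control of multi-terminal high-voltage direct current transmission systems. \emph{IFAC World Congress}, 2014. arXiv:1311.5144.
\bibitem{li} M. Andreasson and N. Li. Dynamical decentralized voltage control of multi-terminal HVDC grids. arXiv:1512.03838.
\bibitem{tucci} M. Tucci, L. Meng, J. M. Guerrero, and G. Ferrari-Trecate. A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids. arXiv:1603.03624.
\bibitem{trip} S. Trip, M. Cucuzzella, X. Cheng, and J. Scherpen. Distributed averaging control for voltage regulation and current sharing in DC microgrids. \emph{IEEE Control Syst. Lett.}, 3(1), 2019.
\bibitem{nahata} P. Nahata, M. S. Turan, and G. Ferrari-Trecate. Consensus-based current sharing and voltage balancing in DC microgrids with exponential loads. arXiv:2007.10134.
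\bibitem{abdol} B. Abdolmaleki and G. Bergna-Diaz. Distributed control and optimization of DC microgrids: A port-Hamiltonian approach. arXiv:2108.12341.
\bibitem{chen} X. Chen, K. Terhorst-Kluge, L. D\"orschel, and H. Vallery. Distributed economic dispatch in lossy DC microgrids: A determinant identity and price feedback across weakly communicating areas. arXiv:2612.42762.
\bibitem{olfati} R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Autom. Control}, 49(9):1520--1533, 2004.
\bibitem{schiffer} J. Schiffer, F. D\"orfler, and E. Fridman. Robustness of distributed averaging control in power systems: Time delays \& dynamic communication topology. arXiv:1607.07743.
\bibitem{stampacchia} G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15(1), 1965.
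\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\end{thebibliography}
\end{document}
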